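# Tight Bounds on (max, +, ×) and (min, +, ×) Circuits for Inference with Alternating Marginalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many operations exact inference in a graphical model requires when different marginalizations alternate. Consider a product of nonnegative tables, marginalized by any sequence of sums and maximizations. Let $W$ be the size of the largest table formed by variable elimination along an optimal decomposition that respects this sequence. For every factor-graph, we prove that a circuit over $(\max,+,\times)$ with nonnegative constants that is correct for all tables has at least $W/4$ nodes. Variable elimination matches this up to a factor linear in the number of variables and factors. The same holds with min in place of max. We then allow arbitrary monotone operations of two arguments and consider all sequences of sum, min and max applied to a sum or a product of factors. With exactly two exceptions, every such problem with more than one marginalization requires size $2^{N^{1/6-o(1)}}$ on some loop-free factor-graphs with $N$ variables. Both lower bounds are unconditional.

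## 1. Introduction

Many questions about a graphical model mix averaging with optimization. Marginal MAP maximizes a sum, planning after an observation sums a maximum, and sequential decision making alternates between the two. With a single marginalization, the distributive law gives belief propagation and variable elimination [Aji and McEliece 2000]. Ravanbakhsh and Greiner [2014] arranged the problems with several marginalizations into an inference hierarchy. They argued from the Eckmann–Hilton theorem that distinct marginalizations cannot be interchanged, so that the distributive law does not directly give efficient inference, even on trees.

That argument excludes one way of rewriting an expression, but it gives no bound on the number of operations. Other identities are available. For instance, addition itself distributes over max, and an algorithm may share intermediate results in ways that correspond to no elimination order.

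Two lines of work bear on this gap. The first studies elimination orders. Park and Darwiche [2004] showed that the orders valid for marginal MAP can have large width on polytrees. The problem is in fact NP-hard on very simple networks [Park and Darwiche 2004; de Campos 2011]. Abo Khamis et al. [2016] and Joglekar et al. [2016] characterized the valid orders for general sequences of marginalizations. These characterizations compare elimination orders with one another, and the hardness results yield only conditional, worst-case lower bounds.

The second line proves unconditional bounds for circuits over a semiring [Jerrum and Snir 1982]. Closest to our work, Komarath et al. [2020] showed that the sum-product polynomial of a fixed graph with domain size $d$ has monotone complexity $\Theta(d^{\mathrm{tw}+1})$, where tw is the treewidth. Fan et al. [2024] gave tight bounds for sum-product queries over databases. These bounds concern a single semiring. They do not detect alternation: if we read each max as a sum, an alternating problem becomes ordinary sum-product inference, which is easy on trees.

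This paper determines the circuit complexity of alternating inference on every factor-graph, for sum together with either max or min. Section 2 defines the circuits. Section 3 defines the relevant width and states the theorem. Section 4 proves the lower bound. It borrows the counting of parse trees from Jerrum and Snir, and their conversion to tree decompositions from Komarath et al. The new step shows that a gate must also remember variables that it shares with no remaining factor, whenever an inner marginalization still depends on them. Section 5 gives a weaker lower bound that survives the addition of arbitrary monotone operations and covers problems containing both min and max.

## 2. Inference and its circuits

Let $x_1,\dots,x_N$ be variables with finite domains $\mathcal X_i$, each of size at least two, and write $\mathcal X_I=\prod_{i\in I}\mathcal X_i$. A factor-graph has $m$ factors $f_I:\mathcal X_I\to\mathbb R^{\ge0}$ with nonempty scopes $I$. Two factors may have the same scope, and every variable belongs to some factor. Variables are **adjacent** if they share a factor. We write $\partial C$ for the variables outside a set $C$ that are adjacent to it.

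Through Section 4, fix $\mathrm{opt}\in\{\max,\min\}$. Put $\theta=1$ for max and $\theta=-1$ for min.

**Definition 2.1.** An **alternating problem** seeks

$$q(f)=\bigoplus^{1}_{x_1}\cdots\bigoplus^{N}_{x_N}\ \prod_I f_I(x_I),$$

where each $\oplus^i$ is sum or opt. We call $i$ a **sum variable** or a **decision variable** accordingly. A variable is **earlier** than another if it is further out. The scopes, domains and operations are fixed, and the **input** $f$ is the list of all table entries.

**Definition 2.2.** A **circuit** is a directed acyclic graph with a designated output. Its sources are table entries or nonnegative real constants. Every other node applies $+$, $\times$ or opt to two children. Its **size** is its number of nodes. It **solves** the problem if it outputs $q(f)$ for every nonnegative input.

The circuit may depend on the problem in any way, and its operations may be nested in any order. Variable elimination, junction tree propagation and recursive conditioning, run without normalization or value-dependent pruning, all yield such circuits.

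## 3. The width of an alternating problem

The following decomposition is in the manner of the expression trees of Abo Khamis et al. [2016] and the characteristic hypergraphs of Joglekar et al. [2016].

The connected components of the set of variables are **pieces**. If $C$ is a piece with earliest variable $v$, the components of $C\setminus\{v\}$ are also pieces, called its successors. The operation of a piece is that of its earliest variable.

**Claim 3.1.** *For every piece $C$, all of $\partial C$ is earlier than all of $C$. If $C$ is a successor of a piece with earliest variable $v$, then $v$ is the latest variable of $\partial C$.*

*Proof.* If $C$ succeeds $C_0$, then $\partial C\subseteq\partial C_0\cup\{v\}$, and $v\in\partial C$ because $C_0$ is connected. Both statements follow by induction. ∎

A **region** is a piece that has no predecessor, or whose operation differs from that of its predecessor. Starting at a region $C$, pass to successors for as long as the operation stays the same. The earliest variables of these pieces, including $C$, form the **block** $L(C)$. The regions at which the operation first changes are the **children** of $C$. They are the components of $C\setminus L(C)$.

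**Definition 3.2.** For a region $C$, let $G_C$ be the adjacency graph on $\partial C\cup L(C)$, with cliques added on $\partial C$ and on $\partial C'$ for every child $C'$. The **table width** of the problem is

$$W=\max_{C}\ \min_{T}\ \max_{B\in T}|\mathcal X_B|,$$

where $T$ ranges over the tree decompositions of $G_C$ and $B$ over their bags.

If all domains have size $d$, then $W=d^{w+1}$, where $w$ is the largest treewidth of a graph $G_C$.

**Example 3.3.** All of the following factor-graphs are loop-free.

- The problem $\sum_{x_1}\max_{x_2}\sum_{x_3}f(x_1,x_2)f'(x_1,x_3)$ has $W=d^2$, since $x_1$ and $x_3$ fall in one block.
- The problem $\sum_{x_1}\max_{x_2}\sum_{x_3}f(x_1,x_3)f'(x_2,x_3)$ has $W=d^3$.
- The binary star $\bigoplus_{x_1,\dots,x_n}\bigoplus'_y\prod_i f_i(x_i,y)$ with $\oplus\ne\oplus'$ has $W=2^{n+1}$.

**Theorem 3.4.** *For every alternating problem, the smallest circuit over $(\mathrm{opt},+,\times)$ that solves it has size between $W/4$ and $2(N+m)W$.*

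In particular, sum-max-product, max-sum-product, sum-min-product and min-sum-product each require $2^{n-1}$ nodes on the binary star, whose input has only $4n$ entries.

*Proof of the upper bound.* This is variable elimination. For a piece $C$, let $q_C(x_{\partial C})$ be the result of marginalizing the variables of $C$, in order, from the product of the factors that meet $C$. Multiplication by a nonnegative number distributes over both sum and opt, so the successors of a piece can be marginalized separately. For a region with operation $\oplus$, this gives

$$q_C=\bigoplus_{x_{L(C)}}\ \prod_I f_I\ \prod_{C'\text{ child of }C}q_{C'},$$

where $I$ ranges over the factors that meet $L(C)$ and no child.

Root an optimal decomposition of $G_C$ at a bag containing $\partial C$, and eliminate $L(C)$ from the leaves upward. Every table formed lies within a bag. Over all regions, each of the $m$ original and $N$ new tables is consumed at most once, at a cost of at most $W$ nodes. There are at most $mW$ sources. ∎

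## 4. The lower bound

### 4.1 Reduction to three layers

**Definition 4.1.** A **three-layer problem** is an alternating problem whose variables form consecutive sets $O,L,Y$, in this order, such that:

- $L$ is nonempty and its variables share one operation.
- The variables of $Y$, called **hubs**, have the other operation, have domain $\{0,1\}$, and are pairwise nonadjacent.
- The set $C=L\cup Y$ is connected and meets every factor.
- If $O\neq\emptyset$, the operation of its latest variable $z$ differs from that of $L$.

Its graph $G^*$ has vertex set $O\cup L$. Two vertices are joined if they are adjacent, are adjacent to a common hub, or both lie in $O$.

Every hub has a neighbour in $L$. Every $i\in O$ has a neighbour in $C$; fix one and call it $c(i)$.

**Proposition 4.2.** *Given a circuit for an alternating problem and a region $C$, there is a circuit of no greater size for a three-layer problem with $G^*=G_C$ and with the same domains on this graph.*

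*Proof.* We use two substitutions.

• *Deleting a value $a$ of a variable $i$.* If $i$ is a sum variable, set all entries with $x_i=a$ to zero. If it is a decision variable, replace them by the corresponding entries for another value of $i$.

• *Merging $v$ into a neighbour $u$ with the same domain, when all neighbours of $v$ are earlier than $v$.* In one factor containing both, set the entries with $x_u\ne x_v$ to zero if $v$ is summed or maximized. If $v$ is minimized, let these entries tend to infinity. Marginalizing $v$ now just substitutes $x_v=x_u$. Entries that no longer matter can be set to one.

The limit needs no additional nodes. On positive inputs, each node is either always zero or always positive; replace the former by the constant zero. By induction, each remaining node either tends to infinity on all positive inputs or has a finite limit on all of them. A finite one with an infinite child must be a min node, and we replace it by its other child. The new circuit is correct on positive inputs, and hence on nonnegative inputs by continuity.

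Now reduce each variable outside $C\cup\partial C$ to one value, and set the factors that do not meet $C$ to one. Reduce all domains in the children of $C$ to $\{0,1\}$. In each child $C'$, repeatedly merge the latest variable into a neighbour in $C'$, as Claim 3.1 permits. Only the earliest variable of $C'$ remains, and its neighbourhood is $\partial C'$. It is later than all its neighbours, so we may move it to the end of the order and call it a hub.

Take $O=\partial C$ and $L=L(C)$. The condition on $z$ follows from Claim 3.1. ∎

From now on, fix a three-layer problem and a circuit that solves it. The problem has **sum type** or **decision type** according to the operation of $L$. Let $S$ and $D$ be the sets of sum and decision variables in $O$.

### 4.2 Strategies and probes

A **strategy** $\sigma$ gives each decision variable as a function of the earlier variables. A **play** is an assignment $\xi$ that obeys $\sigma$. It is determined by its values on the sum variables. Put

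$$m_\xi=\prod_I f_I(\xi_I),\qquad p_\sigma=\sum_{\xi\text{ a play of }\sigma}m_\xi .$$

We call $m_\xi$ the weight of $\xi$. Backward induction gives $q=\mathrm{opt}_\sigma\,p_\sigma$. A strategy is **optimal at** $f$ if $p_\sigma(f)=q(f)$. If the weights do not depend on the decision variables, every strategy is optimal. A single decision is **strictly optimal** if it is the unique optimizer of the remaining nested expression.

On each domain, fix a map $a\mapsto\bar a$ with $\bar a\neq a$. Let $\Omega$ be the set of assignments in which all hubs are zero. Given $x\in\Omega$, write $\delta_i=\mathbf 1(\xi_i\ne x_i)$. We say that $\xi$ raises an **alarm** if $\delta_u=1$ for some $u\in S$.

**Definition 4.3.** The **responders** are $z$ in the sum type (none if $O=\emptyset$), and all of $L$ in the decision type. The **probe** $\sigma^x$ is the following strategy.

- A responder $r$ plays $\bar x_r$ if there is an alarm, and $x_r$ otherwise.
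- A variable $v\in D$ that is not a responder plays $x_v$.
- In the sum type, a hub plays 1 exactly when $\delta_\ell=1$ for one of its neighbours $\ell\in L$.

All of $S$ precedes the responders, so this is a strategy, and $x$ is one of its plays.

Define the **core** $K$ to be $C\cup\{z\}$ in the decision type with $O\ne\emptyset$, and $C$ otherwise. It is a connected final segment of the order and is disjoint from $D$. A **core input** has tables that depend only on variables in $K$. A **core play** is a play of $\sigma^x$ that agrees with $x$ outside $K$. Let $U_x$ be the set of positive core inputs at which all decisions in $K$, along all core plays, are strictly optimal. This set is open in the space of core inputs.

Let $h^*$ be the core input whose table on $I$ is 1 when $\xi_{I\cap K}$ equals $x_{I\cap K}$ or $\bar x_{I\cap K}$, and is 0 otherwise. Since $K$ is connected, we have:

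> **(H)** At $h^*$, an assignment has weight 1 if $\xi_K\in\{x_K,\bar x_K\}$, and weight 0 otherwise. If $O\ne\emptyset$, each of these two patterns occurs in exactly one core play.

The probe need not be optimal at $h^*$. We use $h^*$ only to show that certain polynomials are nonzero.

**Proposition 4.4.** *For every $x\in\Omega$, the set $U_x$ is nonempty, and $\sigma^x$ is optimal on a nonempty open set of inputs.*

*Proof.* It suffices to find a positive input at which every decision along every play of $\sigma^x$ is strictly optimal. Strictness persists nearby, and freezing the variables outside $K$ at $x$ gives a member of $U_x$.

We may multiply the weights by any positive function of one variable or of two adjacent variables, by changing a table that contains them. For each non-responder $v\in D$ we multiply, at the end, by $2^{-\theta\delta_v}$. Nothing else will depend on $v$, so $x_v$ is strictly optimal.

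• *Sum type.* For each hub $y$, multiply by 1 if $\xi_y=0$ and by $(4^k/2)^\theta$ if $\xi_y=1$, where $k=\sum_{\ell\in\partial y\cap L}\delta_\ell$. This is a product of allowed functions. It shows that $U_x\neq\emptyset$, which finishes the case $O=\emptyset$.

Otherwise, for $h\in U_x$, draw a core play with probability proportional to its weight. Put

$$\alpha=\mathbb E\,\delta_{c(z)},\qquad \kappa_u=\mathrm{Cov}(\delta_{c(u)},\delta_{c(z)})\quad(u\in S).$$

After multiplication by the squared total weight, $\kappa_u$ is a polynomial in $h$. By (H), this polynomial equals 1 at $h^*$. We can therefore choose $h\in U_x$ with every $\kappa_u\neq0$.

Multiply by $1+\varepsilon\delta_u\delta_{c(u)}/\kappa_u$ for each $u\in S$. For small $\varepsilon>0$, the hub decisions stay strictly optimal. Given $\xi_S$, the mean of $\delta_{c(z)}$ becomes

$$\alpha+\varepsilon\sum_{u\in S}\delta_u+O(\varepsilon^2).$$

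For small $\varepsilon$, this exceeds $\alpha+\varepsilon/2$ exactly when there is an alarm. Finally, multiply by

$$\begin{cases}1&\text{if }\xi_z=x_z,\\ 1+\theta\eta\,(\delta_{c(z)}-\alpha-\varepsilon/2)&\text{if }\xi_z=\bar x_z,\\ 2^{-\theta}&\text{otherwise.}\end{cases}$$

For small $\eta>0$, the hub decisions are unchanged and the prescribed response of $z$ is strictly optimal.

• *Decision type.* Call the following sets groups: $I\cap(S\cup L)$ for each factor $I$ without a hub, and $\partial y\cap(S\cup L)$ for each hub $y$. Each group $e$ contains some $r_e\in L$. The groups cover $S$, and their intersections with $L$ connect $L$. Let $\omega_i=1$ on $L$ and $\omega_i=\gamma$ on $S$, for a small $\gamma>0$. Define penalties

$$P_e=\begin{cases}\sum_{\{i,j\}\subseteq e}\omega_i\omega_j(\delta_i-\delta_j)^2&\text{if opt}=\max,\\[2pt] \big(\sum_{i\in e}\omega_i(\delta_i-\delta_{r_e})\big)^2&\text{if opt}=\min.\end{cases}$$

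The nonzero terms in the second sum all have the same sign. Thus, in both cases, $\sum_eP_e\ge1$ unless $\delta$ is constant on $L$. If $\delta$ is constant on $L$, the total is $O(\gamma)$.

Let $\Delta$ be the total for $\delta_L\equiv0$ minus the total for $\delta_L\equiv1$. A group $e$ that meets $S$ contributes a positive multiple of $\sum_{u\in e\cap S}(2\delta_u-1)$ to $\Delta$, and other groups contribute zero. So $\Delta$ is strictly increasing in each $\delta_u$. Choose $\beta=O(\gamma)$ above the value of $\Delta$ without an alarm and below all its values with an alarm. Fix $\ell_0\in L$ and put

$$P=\sum_eP_e+\beta\delta_{\ell_0}+\big|\{\ell\in L:\xi_\ell\notin\{x_\ell,\bar x_\ell\}\}\big|.$$

For small $\gamma$, the unique minimizer of $P$ over $\xi_L$ is $\bar x_L$ if there is an alarm and $x_L$ otherwise.

It remains to choose tables such that, after the hubs are summed out, the logarithm of the weight is

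$$\text{const}-\theta\varepsilon^2P+O(\varepsilon^4).$$

Unary terms, and the terms of factors without hubs, can be put into tables directly. For the group $e$ of a hub, the identity $\delta_i^2=\delta_i$ gives $-\theta P_e=A_e^2+B_e$, with $A_e$ and $B_e$ linear in $\delta$. The form $B_e$ consists of unary terms. Give the two values of the hub the multipliers $\exp(\pm\sqrt2\,\varepsilon A_e)$, which are products of allowed functions. The logarithm of their sum is $\log2+\varepsilon^2A_e^2+O(\varepsilon^4)$, as required. Taking $\varepsilon$ small completes the proof. ∎

### 4.3 What a gate remembers

A **resolution** of the circuit selects one child of every opt node. Each node then computes a polynomial with nonnegative coefficients. At every input, some resolution gives the true output. Finitely many proper algebraic sets cannot cover an open set. So by Proposition 4.4, each $x\in\Omega$ has a resolution whose output polynomial is exactly $p_{\sigma^x}$. Fix one, and write $g_x$ for the polynomial it gives at a node $g$.

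A **parse tree** is obtained by unfolding the resolved circuit from its output, keeping both children at a product and one child elsewhere. Fix a parse tree $T_x$ whose leaves multiply to a positive multiple of $m_x$. Apart from constants, it has exactly one leaf $f_I(x_I)$ for each factor.

We say that $x$ **uses** $g$ **with factor set** $F$ if $g$ occurs in $T_x$ and $F\ne\emptyset$ is the set of factors below that occurrence. A variable is **touched** if it lies in a factor of $F$, and **exposed** if it lies in a factor outside $F$. It may be both. Replacing the subtree at $g$ by any other parse tree of $g$ shows:

> **(P)** Every monomial of $g_x$, multiplied by $\prod_{I\notin F}f_I(x_I)$, equals $m_\xi$ for a play $\xi$ of $\sigma^x$. This play agrees with $x$ on the exposed variables.

We identify the monomials of $g_x$ with these plays. One of them is $x$.

**Claim 4.5.** *Suppose $x$ uses $g$ with factor set $F$. Let $f$ be a nonnegative input at which $\sigma^x$ is optimal and $f_I(x_I)>0$ for all $I\notin F$. Then $g_x(f)$ equals the true value $g(f)$. Consequently,*

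$$\theta\big(g_x(f)-g_{x'}(f)\big)\ge0\quad\text{for all }x'\in\Omega.$$

*Proof.* For max, the resolved value of any node, under any resolution, is at most its true value. For min, it is at least the true value. Suppose the inequality is strict at $g$ under the resolution of $x$. It stays strict along the path from $g$ to the root of $T_x$. This is clear at sums and opt nodes. At a product, the other child has a positive resolved value, because its subtree in $T_x$ has positive leaves. Strictness at the root contradicts $p_{\sigma^x}(f)=q(f)$. ∎

**Claim 4.6.** *Suppose $x$ and $x'$ both use $g$. Then:*

1. *Their factor sets are equal.*
2. *They agree on every variable that is both touched and exposed.*
3. *Each assignment to the touched sum variables occurs in at most one monomial of $g_x$ and at most one of $g_{x'}$, and it has the same coefficient, possibly zero, in both.*

*Proof.* At each input below, all strategies are optimal and Claim 4.5 applies to both $x$ and $x'$. Hence $g_x(f)=g_{x'}(f)$.

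For (1), make each table a positive constant $t_I$. Then $g_x$ is a positive multiple of $\prod_{I\in F}t_I$, which determines $F$.

For (2), let $i$ lie in $I\in F$ and in $J\notin F$. Starting from the all-ones input, double the entries of $I$ with $\xi_i=x_i$, and halve those of $J$. This doubles $g_x$. By (P), it doubles $g_{x'}$ only if $x'_i=x_i$.

For (3), uniqueness follows from (P), because a play is determined by its sum variables. Let each table in $F$ be the indicator that its sum variables have the given values, and let the other tables be one. The two polynomials then evaluate to the two coefficients. ∎

Call $\ell\in L$ **closed** in $F$ if $F$ contains all factors of $\ell$ and all factors of every hub adjacent to $\ell$. A touched variable of $O\cup L$ that is not closed is **open**. In particular, variables of $O$ are never closed. An open variable need not be exposed, but the next proposition shows that the gate nearly determines its value all the same.

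**Proposition 4.7.** *Let $F$ be a nonempty proper subset of the factors. Consider the assignments in $\Omega$ that use a node $g$ with factor set $F$ and have prescribed values on the closed variables. They have at most two distinct restrictions to the touched variables.*

*Proof.* Let $x,x'$ be two such assignments, and take $\delta$ relative to $x$. By Claim 4.6(3), $g_{x'}$ has a monomial $\tilde x$ that agrees with $x$ on the touched sum variables. It is a play of $\sigma^{x'}$ and agrees with $x'$ on the exposed variables. By Claim 4.6(2), all three assignments agree on variables that are both touched and exposed.

**Step 1.** *For every open $\ell\in L$ we have $\tilde x_\ell=x_\ell$. In the sum type we also have $x'_\ell=x_\ell$.*

We may assume $\ell$ is not exposed. It then shares a factor $I\in F$ with an exposed hub $y$. This hub is zero in all monomials of $g_x$ and $g_{x'}$.

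In the sum type, $\tilde x_\ell=x_\ell$ by construction. Since $\tilde x_y=0$, the hub rule of $\sigma^{x'}$ gives $\tilde x_\ell=x'_\ell$.

In the decision type, let each table in $F$ be the indicator that its sum variables other than $y$ agree with $x$. Let the other tables be one. Then multiply $f_I$ by $1+\delta_\ell(1-2\xi_y)$. No decision follows $y$, and summing over $y$ removes the dependence on $\ell$. Every strategy is therefore optimal, so $g_x(f)=g_{x'}(f)$ by Claim 4.5. Only the monomials $x$ and $\tilde x$ survive, and they have equal positive coefficients. The second is doubled if $\tilde x_\ell\ne x_\ell$. Hence $\tilde x_\ell=x_\ell$.

**Step 2.** *Suppose the problem has sum type, or that $x$ and $x'$ agree on the touched part of $S$. Then $\tilde x$ agrees with $x$ on all touched variables.*

First, $x$ and $x'$ agree on the touched part of $L$. For closed variables this is assumed. For open variables it follows from Step 1; in the decision type, note that $\tilde x$ and $x'$ have the same sum variables and are therefore equal.

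Next, the monomials of $g_x$ and $g_{x'}$ that are matched by Claim 4.6(3) agree on all touched variables outside $D$:

- In the sum type, an exposed hub is zero in both. Any other hub has only touched neighbours, so the two probes give it the same value.
- In the decision type, either both plays raise an alarm for their respective probes or neither does. They therefore agree on the touched part of $L$.

It remains to exclude $\tilde x_v\ne x_v$ for a touched $v\in D$. Suppose this happens. Then $v$ is not exposed, so a factor $I\in F$ contains both $v$ and $c=c(v)$.

For a core input $h$, let $a$ and $b$ be the total weights of the core plays with $\delta_c=0$ and $\delta_c=1$, respectively. Let $a_g$ and $b_g$ be the corresponding totals, with coefficients, over the monomials of $g_x$ that agree with $x$ on $S\setminus K$. All four are polynomials in $h$.

Take $h\in U_x$ and form an input $f$ in two steps. In every table, set to zero the entries that disagree with $x$ on $S\setminus K$. Then multiply the table on $I$ by

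$$1+\varepsilon\delta_v\big(b(1-\delta_c)-a\delta_c\big).$$

Let $|\varepsilon|$ be small, and fix values outside $K$ that agree with $x$ on $S\setminus K$. The optimal decisions in $K$ are still those of the core plays. Marginalizing $K$ therefore gives

$$a+b+\varepsilon\delta_v(ba-ab)=a+b,$$

whatever the values on $D$. All other assignments to $S\setminus K$ give zero. Thus $\sigma^x$ is optimal at $f$, and Claim 4.5 applies.

The surviving monomials of $g_x$ all have $\xi_v=x_v$. Those of $g_{x'}$ all have $\xi_v=\tilde x_v$. Indeed, a non-responder is constant, and if $v$ is a responder then $S\setminus K=S$, so the values on $S$ are fixed. The matching of monomials now gives

$$g_{x'}(f)-g_x(f)=\varepsilon\,(b\,a_g-a\,b_g).$$

Claim 4.5 holds for both signs of $\varepsilon$, so $b\,a_g=a\,b_g$ on $U_x$. Since $U_x$ is nonempty and open, this is a polynomial identity in $h$.

Evaluate it at $h^*$. By (H), $a=b=1$, and the monomial $x$ gives $a_g>0$. Some factor lies outside $F$, so some variable of $C$ is exposed. By (P) and (H), every monomial of $g_x$ that is nonzero at $h^*$ then has $\xi_K=x_K$. Hence $b_g=0$, contradicting the identity.

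**Step 3.** *Conclusion.*

If $x$ and $x'$ agree on the touched part of $S$, then by Step 1 they agree on all touched sum variables. So $\tilde x=x'$, and by Step 2 they agree on all touched variables. In particular, we may assume $S\neq\emptyset$.

Fix a responder $r$ that is not closed, depending only on $F$. In the sum type take $r=z$. In the decision type, a factor outside $F$ contains a variable of $L$ or a hub adjacent to one, and that variable will do.

Suppose $x$ and $x'$ differ on a touched variable. They then differ on the touched part of $S$, so $\tilde x$ raises an alarm for $\sigma^{x'}$. Thus $\tilde x_r=\overline{x'_r}\ne x'_r$. It follows that $r$ is not exposed, and so it is touched and open. Step 2 in the sum type, or Step 1 in the decision type, gives

$$x_r=\tilde x_r=\overline{x'_r}.$$

If $x,x',x''$ had pairwise different restrictions, we would get both $x_r=\overline{x''_r}=x'_r$ and $x_r=\overline{x'_r}\ne x'_r$. ∎

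### 4.4 Counting the nodes

*Proof of the lower bound in Theorem 3.4.* Apply Proposition 4.2 to a region that attains $W$. Every tree decomposition of $G^*$ then has a bag $B$ with $|\mathcal X_B|\ge W$.

For $x\in\Omega$, delete from $T_x$ the subtrees that contain only constants, and suppress the nodes with one child. The result is a binary tree with one leaf per factor, whose internal nodes are products. Give the leaf of $I$ the bag $I\setminus Y$. If the children of a product have factor sets $F_1$ and $F_2$, let its bag consist of the variables that are open in $F_1$ or in $F_2$.

These bags form a tree decomposition of $G^*$:

- Adjacent variables share a leaf bag, and $O$ lies in the root bag.
- For a hub $y$, take the lowest node whose subtree contains all factors of $y$. If it is a leaf, its bag is $\partial y$. Otherwise, each neighbour of $y$ is touched in one child and closed in neither, so the bag contains $\partial y$.
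- A variable of $L$ occurs exactly on the paths from its leaves to the lowest node at which it is closed. A variable of $O$ occurs exactly on the paths from its leaves to the root. These sets are connected.

Charge $x$ to a circuit node whose bag $B$ in this tree has $|\mathcal X_B|\ge W$.

A source determines $x_B$, so it is charged at most $|\Omega|/W$ times. For a product node, Claim 4.6(1) shows that $F_1$, $F_2$ and hence $B$ are the same for all assignments charged to it. A variable closed in $F_1$ is not touched by $F_2$, and conversely, so all closed variables lie outside $B$. Fix the values outside $B$ and apply Proposition 4.7 to both children. At most $2\cdot2$ choices of $x_B$ remain. The node is therefore charged at most $4|\Omega|/W$ times.

Every $x\in\Omega$ is charged to some node, so there are at least $W/4$ nodes. ∎

## 5. Arbitrary monotone operations

One might hope to do better with additional operations, such as min inside a maximization problem, powers, or log-sum-exp. All of these are allowed in a **monotone real circuit**, whose gates compute arbitrary nondecreasing real functions of at most two arguments. This includes multiplication of nonnegative numbers. We use the following result.

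**Theorem 5.1** [Pudlák 1997]. *Let $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. A monotone real circuit that decides, from the edge indicators of an $r$-vertex graph, whether it has a $k$-clique has size $2^{\Omega((r/\log r)^{1/3})}$.*

Following Ravanbakhsh and Greiner, we name an inference problem by a word $\oplus_M\text{-}\cdots\text{-}\oplus_1\text{-}\otimes$. The last token combines the factors. The others marginalize successive nonempty sets of variables, with $\oplus_1$ innermost, and consecutive marginalizations differ. We take $\otimes$ to be sum or product. Min and max behave differently in this position: for example, quantified constraint problems with bounded treewidth, domain size and alternation are tractable [Chen 2004].

**Theorem 5.2.** *Fix a word with $\otimes\in\{\mathrm{sum},\mathrm{prod}\}$ and all $\oplus_j\in\{\mathrm{sum},\min,\max\}$.*

1. *If $M=1$, or the word is max-sum-sum or min-sum-sum, then inference on every loop-free factor-graph has a monotone real circuit of size polynomial in the number of table entries.*
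2. *For every other word and infinitely many $N$, there is a loop-free factor-graph with $N$ variables, domains of size at most three and scopes of size at most three, on which every monotone real circuit that is exact for all nonnegative tables has size $2^{\Omega(N^{1/6}/\log^{1/3}N)}$.*

*Proof.* For (1), an innermost sum applied to a sum of factors can be carried out table by table:

$$\sum_{x_J}\sum_I f_I=\sum_I|\mathcal X_{J\setminus I}|\sum_{x_{I\cap J}}f_I .$$

After this step, where it applies, at most one marginalization remains and $\otimes$ distributes over it. Belief propagation finishes the computation.

For (2), introduce binary variables $u_i,v_{ij},v'_{ij}$, for vertices $i$ and pairs $i<j$, with the equations

$$\sum_iu_i=k,\qquad u_i+u_j=2v_{ij}+v'_{ij}.$$

In a solution, $v$ is the edge set of a $k$-clique, and every $k$-clique arises in this way. List the variables as $w_1,\dots,w_n$, where $n=r^2$. For $r\ge3$, each equation has an integer residual of absolute value at most $r$. Weighting the residuals by distinct powers of $r+1$ gives an integer affine form $\lambda(w)$ that vanishes exactly on the solutions.

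For a graph with edge indicators $e_{ij}$, put $\mu(w)=\sum_{i<j}v_{ij}(1-e_{ij})$. The graph has a $k$-clique exactly when $\lambda(w)=\mu(w)=0$ for some $w$. We first treat words with two marginalizations.

• *max-min and sum-max.* Each of the following conditions holds exactly when there is a clique:

$$\max_w\min\{\lambda-\mu,\,-\lambda-\mu\}\ge0,\qquad \sum_w\max\{\lambda,\,-\lambda,\,\tfrac12-\mu\}>\sum_w|\lambda|.$$

Each expression in braces is affine in $w$. So these are problems with $\otimes=\mathrm{sum}$ on a star whose centre has two or three values. Adding constants to the tables makes them nonnegative and shifts the thresholds. For $\otimes=\mathrm{prod}$, replace each original entry $a$ by $2^a$. The thresholds become $1$ and $\sum_w2^{|\lambda|}$.

• *min-max and sum-min.* Negate the entries above before shifting or exponentiating. The inequalities reverse. In the product case the thresholds are $1$ and $\sum_w2^{-|\lambda|}$.

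• *min-sum-prod.* On a binary star, $\min_w2^{\mu}(2^\lambda+2^{-\lambda})\le2$ exactly when there is a clique.

• *max-sum-prod.* We use the $t(1-t)$ construction of de Campos [2011]. Write $\lambda=\sum_i a_i\hat w_i-T$, where $a_i\ge0$ and $\hat w_i$ is $w_i$ or $1-w_i$. For $\tau<1$ close enough to one,

$$t(w)=\tfrac12\tau^{\lambda(w)}=\prod_it_i(w_i)\quad\text{with all }t_i(w_i)\in(0,1].$$

Take a chain of binary sum variables $y_0,\dots,y_n$, with unary factors forcing $y_0=0$ and $y_n=1$. Let the factor on $(y_{i-1},y_i,w_i)$ equal $t_i^2$, $t_i(1-t_i)$, $t_i$ and $0$ for the transitions $00$, $01$, $11$ and $10$, respectively. The sum over the chain telescopes to $t(1-t)$. Add unary factors with product $2^{-\mu}$. The maximum over $w$ is then at least $1/4$ exactly when there is a clique.

Every word in (2) contains consecutive marginalizations that, together with $\otimes$, form one of these cases. Give each other marginalization an isolated binary variable with a neutral unary factor. This multiplies the answer by a positive constant.

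In each construction, the threshold is independent of the graph and each entry depends on at most one $e_{ij}$. Either all entries are nondecreasing in $e$ and a clique is signalled by a large answer, or all are nonincreasing and it is signalled by a small one. In the second case, negate all sources and replace each gate $g(a,b)$ by the nondecreasing function $-g(-a,-b)$. In both cases, $O(r^2)$ additional gates turn a circuit for inference into a monotone real circuit for clique. Since $N=\Theta(r^2)$, Theorem 5.1 gives the bound. ∎

## Conclusion

We considered two questions about the limits of algebraic inference.

**(I)** *Can a rearrangement of sum, product and max beat variable elimination?* On every factor-graph and for every pattern of alternation, it saves at most a factor linear in the number of variables and factors. The same is true with min in place of max.

**(II)** *Can further monotone operations restore polynomial size on loop-free factor-graphs?* When the factors are added or multiplied, the only words over sum, min and max with several marginalizations that admit polynomial size are max-sum-sum and min-sum-sum.

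Both answers concern exact circuits that work for all nonnegative tables. They do not cover subtraction, division, general branching on the input, or approximation. For problems that contain both min and max, a bound as precise as Theorem 3.4 remains open.

## References

M. Abo Khamis, H. Q. Ngo, and A. Rudra. 2016. FAQ: Questions asked frequently. In *PODS*. arXiv:1504.04044.

S. M. Aji and R. J. McEliece. 2000. The generalized distributive law. *IEEE Transactions on Information Theory* 46, 2.

H. Chen. 2004. Quantified constraint satisfaction and bounded treewidth. In *ECAI*.

C. P. de Campos. 2011. New complexity results for MAP in Bayesian networks. In *IJCAI*, 2100–2106.

A. Z. Fan, P. Koutris, and H. Zhao. 2024. Tight bounds of circuits for sum-product queries. In *PODS*. doi:10.1145/3651588.

M. Jerrum and M. Snir. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29, 3.

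M. Joglekar, R. Puttagunta, and C. Ré. 2016. AJAR: Aggregations and joins over annotated relations. In *PODS*. Preprint: arXiv:1508.07532.

B. Komarath, A. Pandey, and C. S. Rahul. 2020. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778.

J. D. Park and A. Darwiche. 2004. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research* 21.

P. Pudlák. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62, 3.

S. Ravanbakhsh and R. Greiner. 2014. Revisiting algebra and complexity of inference in graphical models. arXiv:1409.7410.
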